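\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\nr}[1]{\|#1\|_{*}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Rmk}{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{A Short Convergence Proof for Federated Learning by Quantized Variance Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
FedQVR is a federated learning (FL) algorithm that combines control variates, partial participation, quantized uploads and heterogeneous local updates. Its convergence proof for nonconvex objectives uses six lemmas and three round-dependent weights, which are found by solving a system of equations. In this paper, we give a proof with two lemmas and one fixed weight. The idea is to measure all errors at a proximal point near the broadcast model. The local drift is then controlled by the control-variate error and the gradient noise alone, and one second-moment formula handles both sampling and quantization. For every network of at least two devices, we obtain the original theorem with its constants and under its parameter conditions. Three of the five terms in the original bound turn out to be unnecessary.
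\end{abstract}

\section{Introduction}

Federated learning trains a shared model on edge devices that keep their data private. The devices differ in their data and in their computing power, only some of them are active in each round, and their uplinks are narrow. Wang, Xu, You, Shao and Quek \cite{FedQVR} designed FedQVR to meet these difficulties together. Their main result, \cite[Theorem 1]{FedQVR}, bounds the average squared gradient norm without any assumption on the similarity of the local objectives.

The proof of that result tracks four coupled quantities: the objective, the global step, the local drift and the control-variate error. Much of the coupling comes from measuring errors at the global model, which lies a full gradient step away from the point where the devices start. The drift then depends on the global gradient and feeds back into the other estimates. We remove this coupling by choosing a different reference point.

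\subsection{Contributions}

\begin{itemize}
\item We give a short, self-contained proof of \cite[Theorem 1]{FedQVR}. Its core is the descent inequality plus $3/4$ times a bound on the control-variate error. It needs no system of equations for the weights, no pairwise sampling probabilities and no independence between devices.
\item We obtain a stronger conclusion. Only the first two terms of the original bound remain, and both become smaller. The weights of the devices are arbitrary, and the numbers of local steps and the quantization levels may vary over devices and rounds.
\end{itemize}

{\bf Synopsis}: Section \ref{sec:related} discusses earlier work, and Section \ref{sec:model} recalls FedQVR. Section \ref{sec:analysis} introduces the reference point and states the results. Section \ref{sec:conclusion} concludes. All proofs are in the supplementary materials at the end.

\section{Related Works}\label{sec:related}

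{\bf Variance-reduced FL:} The only earlier proof of the theorem that we know is the one in \cite{FedQVR}. It follows the potential-function analyses of SCAFFOLD \cite{SCAFFOLD} and NESTT \cite{NESTT}, and it is close to the analysis of FedVRA \cite{FedVRA}. From \cite{FedVRA,FedQVR} we keep the virtual runs of inactive devices and the description of a local run as a weighted average of gradients. SCALLION \cite{SCALLION} also combines control variates with unbiased compression, but its updates and guarantees are different.

{\bf Compressed gradient differences:} After a change of variables, FedQVR is a version of EF-BV \cite{EFBV} with inexact gradients and device-dependent scaling. That method unifies DIANA \cite{DIANA} and EF21 \cite{EF21}. As in \cite{EFBV}, we regard device sampling as part of an unbiased compressor. Keeping the negative squared step in the descent inequality, to pay for the movement of the gradients, is the technique of PAGE \cite{PAGE} and EF21.

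{\bf Moreau envelopes and momentum:} Davis and Drusvyatskiy \cite{DD} used the Moreau envelope as a potential for nonconvex stochastic methods. Mai and Johansson \cite{MJ} evaluated it at an iterate shifted along the momentum. We borrow this idea, with a different shift that is chosen to decouple the local drift. In one case of the proof we unroll an exponential moving average, as is usual for momentum methods \cite{LGY,CM}.

\section{System Model and Problem Formulation}\label{sec:model}

\subsection{Review of FedQVR}

A server and $N\ge2$ devices minimize $f=\sum_{i=1}^Np_if_i$, where $p_i\ge0$ and $\sum_ip_i=1$. FedQVR has parameters $\gamma,\eta>0$ and $a\in(0,1)$, and it starts from $\theta^0$ with control variates $c_i^0=0$. The server maintains $c^r=\sum_ip_ic_i^r$. In round $r$ it draws a uniformly random set $\Ac^r$ of $m$ devices and broadcasts $\theta_0^r=\theta^r-c^r/\gamma$. Device $i$ starts from $\theta_i^{r,0}=\theta_0^r$ and makes $E_i^r\ge1$ steps
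\[
\theta_i^{r,t+1}=\frac{\theta_i^{r,t}-\eta\big(g_i(\theta_i^{r,t})-c_i^r\big)+\gamma\eta\,\theta_0^r}{1+\gamma\eta},
\]
where $g_i$ is a stochastic gradient with mini-batch size $S$. It uploads the quantized difference $\Delta_i^{r+1}=\mathcal Q(\theta_i^{r,E_i^r}-\theta_0^r)$. Put $b_i^r=\big((1+\gamma\eta)^{t-E_i^r}\big)_{0\le t<E_i^r}$ and $\widetilde E_i^r=\|b_i^r\|_1$. The round ends with
\[
c_i^{r+1}=c_i^r-\frac{a\,\mathbf 1\{i\in\Ac^r\}}{\eta\widetilde E_i^r}\Delta_i^{r+1},
\qquad
\theta^{r+1}=\theta_0^r+\frac Nm\sum_{i\in\Ac^r}p_i\Delta_i^{r+1}.
\]
We imagine that every device computes $\Delta_i^{r+1}$, independently of $\Ac^r$. We write $\E_r$ for expectation given everything before round $r$.

\subsection{Assumptions and the known bound}

The assumptions are those of \cite{FedQVR}. As there, the numbers $E_i^r$ and $\omega_i^r$ are treated as deterministic, and unbiasedness is conditional on the past.

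\begin{assumption}
Every $f_i$ has an $L$-Lipschitz gradient and satisfies $f_i\ge\underline f$.
\end{assumption}
\begin{assumption}
Every mini-batch gradient is unbiased and has variance at most $\sigma^2/S$.
\end{assumption}
\begin{assumption}
For $z=\theta_i^{r,E_i^r}-\theta_0^r$, the quantizer is unbiased and $\E\|\mathcal Q(z)-z\|^2\le\omega_i^r\E\|z\|^2$, with $\omega_i^r\in[0,1]$.
\end{assumption}

Let $\bar E^r=\max_i\widetilde E_i^r$, $\bar\omega^r=\max_i\omega_i^r$ and $\bar a^r=a(1-a\bar\omega^r)$. The hypotheses of \cite[Theorem 1]{FedQVR} imply, for every $r$,
\begin{equation}\label{cond}
\eta\le\frac1{2\gamma\bar E^r\sqrt{N(1+\bar\omega^r)}},
\qquad
\gamma\ge\max\bigg\{9L,\ \frac{2L\sqrt{N(2N-m\bar a^r)}}{m\bar a^r}\bigg\}.
\end{equation}
Two of these three conditions appear there verbatim. The condition $\gamma\ge9L$ follows from the hypothesis $\gamma^2/L^2\ge30(a\bar\omega^r+3)/(1-a\bar\omega^r)-4\ge86$. The conclusion of that theorem is
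\begin{equation}\label{old}
\frac1R\sum_{r=0}^{R-1}\E\|\nabla f(\theta^r)\|^2
\le\frac{4\gamma(P^0-\underline f)}R
+\frac{51a\sigma^2}{4SR}\sum_{r=0}^{R-1}\sum_{i=1}^N
\frac{p_i(1+\omega_i^r)\|b_i^r\|_2^2}{(1-a\bar\omega^r)\|b_i^r\|_1^2}+\mathcal R .
\end{equation}
Here $P^0$ is $f(\theta^0)$ plus a positive multiple of the initial squared control-variate error, and $\mathcal R$ is a sum of three nonnegative terms proportional to $\eta^2\sigma^2/S$.

\section{Proposed Reference Point and Theoretical Analysis}\label{sec:analysis}

From now on, Assumptions 1--3 and \eqref{cond} are in force. We omit the indices $i$ and $r$ when a statement holds for all of them.

\subsection{Normalization}

Dividing $f_i,\underline f,g_i,c_i,L,\sigma$ by $\gamma$ and multiplying $\eta$ by $\gamma$ reduces everything to the case $\gamma=1$, without changing the models $\theta^r$. In that case, define
\[
\beta=\frac{am}N,\qquad
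\alpha_i^r=a(1+\omega_i^r),\qquad
\lambda_i^r=\eta\widetilde E_i^r,\qquad
\rho=\min\Big\{0.3,\ \min_{r<R}\frac{m\bar a^r}N\Big\}.
\]
Condition \eqref{cond} gives $L\le\rho/(2\sqrt{2-\rho})$. The bound that we shall prove does not contain $L$, so we may increase $L$ until equality holds. Put $\ell=L/(1-L/2)$, so that $\rho/\ell=2\sqrt{2-\rho}-\rho/2$. The parameters then satisfy
\begin{gather}
\beta(1-a)\le\rho\le\beta\le a,\qquad \beta\alpha\le2\beta-\rho,\qquad \beta+\frac{1-2\rho}m\le\frac32-\rho,\label{P1}\\
\frac{\lambda^2\alpha}\beta\le\frac1{4m},\qquad \lambda\le\frac1{\sqrt8},\qquad \lambda\alpha\le\frac12,\label{P2}\\
2.828-1.25\rho\le\frac\rho\ell\le2.83,\qquad L\le\ell\le0.41\rho,\qquad 9L^2\le0.4\rho.\label{P3}
\end{gather}
For the last part of \eqref{P1}, note that either $m\ge2$ or $\beta\le1/2$. Line \eqref{P2} follows from $\lambda^2(1+\omega)\le1/(4N)$. The first bound in \eqref{P3} need only be checked at $\rho=0$ and $\rho=0.3$, by concavity.

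For arrays $x=(x_i^r)$ and $y=(y_i^r)$ of random vectors, let
\[
\ip xy_*=\sum_{r=0}^{R-1}\sum_{i=1}^Np_i\,\E\ip{x_i^r}{y_i^r},
\qquad \nr x^2=\ip xx_*,
\qquad \Pi x^r=\sum_ip_ix_i^r .
\]
A sequence with no index $i$ is an array that is constant in $i$. Thus $\Pi$ is an orthogonal projection.

\subsection{Decoupling the local drift}

Unrolling the local steps gives
\begin{equation}\label{local}
\theta_i^{r,t}=\theta_0^r-\sum_{k<t}\frac{\eta}{(1+\eta)^{t-k}}\big(g_i(\theta_i^{r,k})-c_i^r\big).
\end{equation}
So the input of the quantizer is $-\lambda_i^r(G_i^r-c_i^r)$, where $G_i^r$ is the average of the $g_i(\theta_i^{r,k})$ with weights $b_i^r/\|b_i^r\|_1$. We merge sampling and quantization into one unbiased estimate of $G_i^r-c_i^r$, namely
\[
u_i^r=-\frac{N}{m\lambda_i^r}\,\mathbf 1\{i\in\Ac^r\}\,\Delta_i^{r+1}.
\]
A round then reads $c_i^{r+1}=c_i^r+\beta u_i^r$ and $\theta^{r+1}=\theta_0^r-\Pi(\lambda^ru^r)$.

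Let $w^r=\theta^r-c^r/2$ be the midpoint of the global model and the broadcast model. Our reference point $\hat w^r$ is the minimizer in the Moreau envelope
\[
F(w)=\min_y\big\{f(y)+\|y-w\|^2\big\}
\]
at $w=w^r$. It is unique because $L<2$. It satisfies $\hat w=w-\frac12\nabla f(\hat w)$, so each $\nabla f_i(\hat w)$ is an $\ell$-Lipschitz function of $w$. Define
\[
\phi_i^r=\nabla f_i(\hat w^r),\qquad v^r=\nabla f(\hat w^r),\qquad e_i^r=c_i^r-\phi_i^r,\qquad \nu_i^r=\lambda_i^r+\frac\beta2\le1 .
\]
Since $\Pi e^r=c^r-v^r$, substitution gives
\begin{gather}
w^{r+1}=w^r-d^r,\qquad d=v+\Pi(e+\nu u),\label{step}\\
\hat w^r=\theta_0^r+\tfrac12\Pi e^r=\theta^{r+1}+\tfrac12\Pi(e^r+2\lambda^ru^r).\label{pos}
\end{gather}
The point of \eqref{pos} is that the gradient $v^r$ does not appear in it. We measure the error and the noise by
\[
X=\nr e,\qquad
(s_i^r)^2=\frac{1.1\,\sigma^2\|b_i^r\|_2^2}{S\|b_i^r\|_1^2},\qquad
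Y^2=X^2+\nr s^2,\qquad
V=\sum_{r<R}\sum_ip_i\alpha_i^r(s_i^r)^2\ge a\nr s^2 .
\]
The following lemma is all that we need to know about the local runs.

\begin{Lemma}\label{lem:local}
Let $\delta_i^r=\E_rG_i^r-\phi_i^r$. Then
\[
\E_ru_i^r=\delta_i^r-e_i^r,\qquad
\beta\,\E\|u_i^r\|^2\le\alpha_i^r\big(\E\|\delta_i^r-e_i^r\|^2+(s_i^r)^2\big),\qquad
\nr\delta\le\frac\ell2Y .
\]
\end{Lemma}

\subsection{Convergence analysis}

We state the result in the original scaling.

\begin{Theorem}\label{thm:main}
Let $0<a<1$, and let Assumptions 1--3 and \eqref{cond} hold. Then
\begin{equation}\label{new}
\frac1R\sum_{r=0}^{R-1}\E\|\nabla f(\theta^r)\|^2
\le\frac{4\gamma\big(f(\theta^0)-\underline f\big)}R
+\frac{51a\sigma^2}{4SR}\sum_{r=0}^{R-1}\sum_{i=1}^N
\frac{p_i(1+\omega_i^r)\|b_i^r\|_2^2}{\|b_i^r\|_1^2}.
\end{equation}
\end{Theorem}

Since $P^0\ge f(\theta^0)$, $0<1-a\bar\omega^r\le1$ and $\mathcal R\ge0$, the bound \eqref{new} implies \eqref{old}.

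\begin{Rmk}
We avoid three steps of the proof in \cite{FedQVR} that are not justified there. The bound on the squared local displacement treats the drift and the control-variate error as orthogonal. The potential is telescoped although its weight $C_0^r$ changes with $r$. Finally, $Np_i^2$ is replaced by $p_i$, which is valid for uniform weights. Theorem \ref{thm:main} shows that the stated bound holds nonetheless.
\end{Rmk}

\begin{Rmk}
The convention $N\ge2$ is implicit in \cite{FedQVR}, whose proof divides by $N-1$. A lone device is covered by our proof only as two identical copies of itself, that is, with $\sqrt2$ in place of $\sqrt N$ in the condition on $\eta$.
\end{Rmk}

The bounds $\|b_i^r\|_2\le\|b_i^r\|_1$ and $\omega_i^r\le1$ give the rates of \cite{FedQVR} at once.

\begin{Corollary}
The left side of \eqref{new} is at most $4\gamma(f(\theta^0)-\underline f)/R+51a\sigma^2/(2S)$. It is $\mathcal O(1/R+\sigma^2/\sqrt R)$ for $S=\sqrt R$, and it falls below $\varepsilon$ after $\mathcal O(1/\varepsilon)$ rounds if $S\ge51a\sigma^2/\varepsilon$.
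\end{Corollary}

\section{Conclusion}\label{sec:conclusion}

We have given a short proof of the convergence theorem for FedQVR, with a smaller bound. Measuring errors at a proximal point turns the local runs into a small bias in a compressed gradient method. It would be interesting to know whether the same reference point helps with biased compressors, or with the channel-dependent participation of the variant FedQVR-E in \cite{FedQVR}.

\newpage
\begin{center}\Large\bf Supplementary Materials\end{center}

\section{Proof of Lemma \ref{lem:local}}

Fix $i$ and $r$. The weights in \eqref{local} sum to some $\mu_t\le\lambda$, and their squares sum to at most $\eta^2\|b_i^r\|_2^2$. The gradient noises are martingale differences. Hence their weighted sum $n^t$ in \eqref{local} satisfies $\E_rn^t=0$ and $\E\|n^t\|^2\le\lambda^2s^2/1.1$.

Consider the seminorm $\mathrm{sd}(x)=(\E\|x-\E_rx\|^2)^{1/2}$. Comparing $\nabla f_i(x)$ with $\nabla f_i(\E_rx)$ shows that $\mathrm{sd}(\nabla f_i(x))\le L\,\mathrm{sd}(x)$. So \eqref{local} gives
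\[
(1-\lambda L)\max_t\mathrm{sd}(\theta_i^{r,t})\le\lambda s/\sqrt{1.1}.
\]
As $\lambda L<0.044$, taking $t=E_i^r$ yields $\mathrm{sd}(G_i)\le s$. By Assumption 3 and the independence of the sampling,
\[
\E_ru_i=\E_rG_i-c_i=\delta_i-e_i,\qquad
\E\|u_i\|^2\le\frac Nm(1+\omega_i)\,\E\|G_i-c_i\|^2 .
\]
This proves the first two claims, since $\E\|G_i-c_i\|^2=\E\|\delta_i-e_i\|^2+\mathrm{sd}(G_i)^2$.

For the third claim, \eqref{local} and \eqref{pos} give
\[
\theta_i^{r,t}-\hat w=\mu_te_i-\tfrac12\Pi e-n^t-\sum_{k<t}\frac{\eta}{(1+\eta)^{t-k}}\big(\nabla f_i(\theta_i^{r,k})-\phi_i\big).
\]
Let $A_i^r=\max_t(\E\|\theta_i^{r,t}-\hat w^r\|^2)^{1/2}$, and let $\mu_i^r$ be $\mu_t$ at a maximizing $t$. Since $\lambda\le1/2$,
\[
(1-L/2)^2A_i^2\le\E\|\mu_ie_i-\tfrac12\Pi e\|^2+s_i^2/4 .
\]
Now $\mu e-\frac12\Pi e=(\mu-\frac14)e+\frac14(I-2\Pi)e$, where $|\mu-\frac14|\le\frac14$ and $I-2\Pi$ is an isometry. This array therefore has norm at most $X/2$. Summing over $i$ and $r$, we get $\nr\delta\le L\nr A\le\ell Y/2$. \hfill$\blacksquare$

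\section{Proof of Theorem \ref{thm:main}}

\subsection{Proof outline}

Let $\gamma=1$, and write
\[
\Phi=f(\theta^0)-\underline f,\qquad \Gamma=\nr v,\qquad D=\nr d,\qquad T=\Gamma^2+9L^2Y^2,\qquad \epsilon=\ell/\beta .
\]
Lemma \ref{lem:key} reduces the theorem to a bound on $T$ and supplies such a bound. This already gives the rate $\mathcal O(1/R+\sigma^2/S)$ for every $a$, and it gives the constant $51/4$ when $a$ is not close to $0$ or $1$. At those two ends, one more use of the relation $\E_ru=\delta-e$ recovers the constant. The decimals below serve to match the constants of \cite{FedQVR}.

\subsection{Key lemma}

We first record three consequences of smoothness. Taking $y=\hat w-d$ in the definition of $F(w-d)$ gives $F(w-d)\le F(w)-\ip vd+\frac L2\|d\|^2$. We sum over $r$ and use $\underline f\le F\le f$ to obtain
\begin{equation}\label{descent}
\ip vd_*\le\Phi+\frac L2D^2,\qquad\text{equivalently}\qquad \Gamma^2+(1-L)D^2\le2\Phi+\nr{d-v}^2 .
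\end{equation}
Next, a gradient step with stepsize $1/L$ gives the standard inequality $\|\nabla f_i\|^2\le2L(f_i-\underline f)$. Since $e_i^0=-\phi_i^0$ and $f(\hat w^0)\le F(w^0)\le f(\theta^0)$, it yields
\begin{equation}\label{init}
\|v^0\|^2\le\sum_ip_i\|e_i^0\|^2\le2L\Phi,\qquad \|\nabla f(\theta^0)\|^2\le2L\Phi .
\end{equation}
Finally, with $h_i^r=\phi_i^{r+1}-\phi_i^r$,
\begin{equation}\label{err}
e_i^{r+1}=e_i^r+\beta u_i^r-h_i^r,\qquad \nr h\le\ell D .
\end{equation}
The next lemma is proved in Section \ref{sec:key}.

\begin{Lemma}\label{lem:key}
With $\kappa=0.18-0.6\rho\ge0$, we have
\begin{align}
\sum_{r<R}\E\|\nabla f(\theta^r)\|^2&\le\frac14\Phi+\frac{17}{16}T,\label{Ka}\\
\nr{d-v}^2&\le\frac54X^2+\Big(\frac1{4a}+1\Big)V,\label{Kb}\\
T+\kappa X^2&\le3.5\,\Phi+\Big(\frac3{4\epsilon}+\frac1{4a}+1.7\Big)V.\label{Kc}
\end{align}
\end{Lemma}

\subsection{Main proof of Theorem \ref{thm:main}}

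We have $\frac14+\frac{17}{16}\cdot3.5<4$ and $\frac{17}{16}\cdot10.9\cdot1.1<\frac{51}4$. By \eqref{Ka}, it is therefore enough to show that
\begin{equation}\label{goal}
T\le3.5\,\Phi+10.9\,V .
\end{equation}

\medskip\noindent{\bf Case 1: $1/25\le a\le3/4$.}
By \eqref{P1} and \eqref{P3}, $\frac3{4\epsilon}+\frac1{4a}\le\frac{2.13}{1-a}+\frac1{4a}$. This convex function of $a$ is less than $9$ at both endpoints, so \eqref{Kc} gives \eqref{goal}.

\medskip\noindent{\bf Case 2: $a>3/4$.}
Suppose that \eqref{goal} fails, and put $Z^2=X^2+\frac43V\ge Y^2$. Then \eqref{Kc} gives $\kappa\epsilon Z^2<(0.75-8.5\epsilon)V$. In particular, $L\le\ell\le\epsilon<0.09$. Since $\rho\le2.83\epsilon$, also
\begin{equation}\label{Z}
(0.18-1.7\epsilon)\,\epsilon Z^2\le(0.75-8.5\epsilon)V .
\end{equation}
The failure of \eqref{goal} also gives $2\Phi-\Gamma^2\le9L^2Z^2$. With \eqref{descent} and \eqref{Kb} this yields $(1-L)D^2\le(\frac54+9L^2)Z^2$, so $D^2\le1.5Z^2$.

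We now show that $e$ is only weakly correlated with $v$. Let $\chi_i^r=\E\ip{v^r}{e_i^r}$ and $J=\sum_{r<R}\sum_ip_i|\chi_i^r|$. From \eqref{err}, Lemma \ref{lem:local} and $v^{r+1}=v^r+\Pi h^r$,
\[
\chi_i^{r+1}=(1-\beta)\chi_i^r+\E\ip{v^r}{\beta\delta_i^r-h_i^r}+\E\ip{\Pi h^r}{e_i^{r+1}} .
\]
Taking absolute values, summing and using \eqref{init}, we get
\[
J\le2\epsilon\Phi+\Gamma\nr\delta+\epsilon D(\Gamma+X).
\]
On the other hand, \eqref{step} and $\beta/2\le\nu\le1$ give
\[
\ip vd_*=\Gamma^2+\ip v{(1-\nu)e+\nu\delta}_*\ge\Gamma^2-(1-\tfrac\beta2)J-\Gamma\nr\delta .
\]
We insert these two bounds in \eqref{descent} and use $2\nr\delta\le\epsilon Z$:
\begin{align*}
\Gamma^2&\le(1+2\epsilon)\Phi+\epsilon\big[\tfrac\beta2D^2+(1-\tfrac\beta2)D(\Gamma+X)+\Gamma Z\big]\\
&\le1.2\,\Phi+\epsilon\big(1.5Z^2+\sqrt5\,\Gamma Z\big)
\le1.2\,\Phi+\tfrac14\Gamma^2+(1.5+5\epsilon)\epsilon Z^2 .
\end{align*}
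Hence $\frac34T\le1.2\,\Phi+(1.5+12\epsilon)\epsilon Z^2$. By \eqref{Z}, the last term is at most $8V$, because
\[
8(0.18-1.7\epsilon)-(1.5+12\epsilon)(0.75-8.5\epsilon)=0.315-9.85\epsilon+102\epsilon^2
\]
has negative discriminant. Thus $T\le1.6\,\Phi+\frac{32}3V$, a contradiction.

\medskip\noindent{\bf Case 3: $a<1/25$.}
Now $\rho\le\beta<0.04$, so $\epsilon\le0.36$ and $\nu\le0.4$. Put
\[
\zeta^r=u^r-\E_ru^r,\qquad M=\nr{(\E_rd^r)_r},\qquad U=X+\nr\delta,\qquad W^2=0.08U^2+V .
\]
Lemma \ref{lem:local} gives $\beta\nr\zeta^2\le W^2$, and $\ell\le0.36a$ gives $2\nr\delta\le\ell Y\le0.072W$.

Let $\pi_j=\beta(1-\beta)^{j-1}$ for $j\ge1$. For $r<0$, set $w^r=w^0$, $\phi^r=\phi^0$ and $\delta^r=\zeta^r=0$. Unrolling $c_i^{r+1}=(1-\beta)c_i^r+\beta(\phi_i^r+\delta_i^r+\zeta_i^r)$ gives
\[
e^r=(1-\beta)^re^0+\sum_{j\ge1}\pi_j\big(\phi^{r-j}-\phi^r+\zeta^{r-j}+\delta^{r-j}\big).
\]
The $\zeta^r$ are martingale differences, and $d^r-\E_rd^r=\Pi(\nu^r\zeta^r)$. So the array $(w^{r-j}-w^r)_r$ has norm at most $jM+0.4\sqrt j\,\nr\zeta$. Moreover, $\sum\pi_jj=1/\beta$, $\sum\pi_j\sqrt j\le1/\sqrt\beta$ and $\sum\pi_j^2=\beta/(2-\beta)$. The triangle inequality and \eqref{init} now give
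\[
U\le\sqrt{\frac{2\epsilon\Phi}{2-\beta}}+\epsilon(M+0.4W)+\frac W{\sqrt{2-\beta}}+2\nr\delta
\le0.61\sqrt\Phi+0.36M+0.94W .
\]
As $W\le0.283U+\sqrt V$, it follows that $U\le0.84\sqrt\Phi+0.5M+1.3\sqrt V$. By the Cauchy--Schwarz inequality, $U^2\le1.4\,\Phi+0.9M^2+10V$.

In the first form of \eqref{descent}, we may replace $d^r$ by $\E_rd^r$ on the left. Also $D^2\le M^2+\nr{\nu\zeta}^2$, and the array $\E_rd-v=\Pi((1-\nu)e+\nu\delta)$ has norm at most $U$. Hence $\Gamma^2+(1-L)M^2\le2\Phi+U^2+L\nr{\nu\zeta}^2$. Adding $9L^2Y^2$, we obtain
\[
T+0.98M^2\le2\Phi+U^2+0.11W^2\le3.42\,\Phi+0.91M^2+10.3V ,
\]
which implies \eqref{goal}. \hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:key}}\label{sec:key}

All three bounds come from one formula. Let $\tau_i^r\ge0$ be deterministic, and let $k$ be a number such that $\tau^2\alpha/\beta\le2\tau+k\le2.42$. We expand the square and apply Lemma \ref{lem:local} to get, for each $i$ and $r$,
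\[
\E\|e+\tau u\|^2\le\E\big[(1+k)\|e\|^2-2(\tau+k)\ip e\delta+(2\tau+k)\|\delta\|^2\big]+\frac{\tau^2\alpha}\beta s^2 .
\]
Since $\nr\delta\le\ell Y/2$ and $2.42\ell\le\rho$, summation gives
\begin{equation}\label{moment}
\nr{e+\tau u}^2\le(1+k)X^2+\Big(\max_{i,r}|\tau+k|+\frac\rho4\Big)\ell Y^2+\sum_{r<R}\sum_ip_i\frac{\tau^2\alpha}\beta s^2 .
\end{equation}

\medskip\noindent{\bf Proof of \eqref{Ka}.}
Take $\tau=2\lambda$ and $k=1$, as \eqref{P2} allows. Then $\nr{e+2\lambda u}^2\le(2+1.8\ell)Y^2\le\frac94Y^2$. By \eqref{pos} and the Cauchy--Schwarz inequality,
\[
\sum_{r<R}\E\|\nabla f(\theta^{r+1})\|^2\le\Big(\Gamma+\frac34LY\Big)^2\le\frac{17}{16}T .
\]
The missing term $\|\nabla f(\theta^0)\|^2$ is at most $2L\Phi\le\Phi/4$.

\medskip\noindent{\bf Proof of \eqref{Kb}.}
Take $\tau=\nu$ and $k=k_0:=\frac{1-2\rho}{4m}-\frac\beta2-\frac\rho4$. Using $\alpha\le2-\rho/\beta$ and then $\lambda\ge2\lambda^2\alpha$, we check that
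\[
\frac{\nu^2\alpha}\beta\le\frac{\lambda^2\alpha}\beta+\Big(\lambda+\frac\beta4\Big)\Big(2-\frac\rho\beta\Big)
\le(1-2\rho)\frac{\lambda^2\alpha}\beta+2\lambda+\frac\beta2-\frac\rho4\le2\nu+k_0\le1.5 .
\]
By \eqref{P2} and \eqref{P3}, $(|\nu+k_0|+\frac\rho4)\ell\le(\frac1{\sqrt8}+\frac14)\ell\le\frac\rho4$ and $\nu^2\alpha/\beta\le\frac14+0.61\alpha$. So \eqref{step} and \eqref{moment} give
\begin{equation}\label{bias}
\nr{d-v}^2\le(1+k_0)X^2+\frac\rho4Y^2+\Big(\frac1{4a}+0.61\Big)V .
\end{equation}
This implies \eqref{Kb}, because $k_0+\rho/4\le1/4$ and $\rho\nr s^2\le V$.

\medskip\noindent{\bf Proof of \eqref{Kc}.}
Let $\ell H$ be the norm of $h$ restricted to $r\le R-2$, so that $H\le D$. We bound $\nr{e+\beta u}^2$ below by \eqref{err} and \eqref{init}, and above by \eqref{moment} with $\tau=\beta$ and $k=-\rho$:
\[
X^2-2L\Phi-2\ell XH+\ell^2H^2\le\nr{e+\beta u}^2\le(1-\rho)X^2+\Big(\beta-\frac34\rho\Big)\ell Y^2+\beta V .
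\]
Dividing by $\ell$, we have
\[
\frac\rho\ell X^2\le2\Phi+2XH-\ell H^2+\Big(\beta-\frac34\rho\Big)Y^2+\frac V\epsilon .
\]
We add $3/4$ times this inequality to the second form of \eqref{descent}, insert \eqref{bias}, and add $9L^2Y^2\le0.4\rho Y^2$. The terms in $H$ and $D$, moved to the right, total at most
\[
\frac32XH-\Big(1-\frac L4\Big)H^2\le\frac{9X^2}{16(1-L/4)}\le(0.563+0.06\rho)X^2 .
\]
The terms in $Y^2$ on the right total at most $(\frac34\beta+0.09\rho)Y^2\le(\frac34\beta+0.09\rho)X^2+V$. Collecting all multiples of $X^2$ on the left, we obtain \eqref{Kc}, since by \eqref{P3} and \eqref{P1} their coefficient is
\begin{align*}
&\frac{3\rho}{4\ell}-(0.563+0.06\rho)-(1+k_0)-\Big(\frac34\beta+0.09\rho\Big)\\
&\qquad\ge0.558-0.84\rho-\frac14\Big(\beta+\frac{1-2\rho}m\Big)\ge0.183-0.59\rho\ge\kappa .
\end{align*}
\hfill$\blacksquare$

\end{document}
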